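\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\half}{\tfrac12}

\title{\bf The limits of quantum coin-flipping\\ based on independent commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak, Sikora, and Tun\c cel (2014) searched for good coin-flipping protocols based on bit-commitment, using commitment states of a special form and of small dimension. We study what remains impossible when these restrictions are removed. In a \emph{commit-and-reveal} protocol, the players choose independent classical values, send states encoding them piece by piece, and output a function of the two values.

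We prove that every perfectly correct protocol of this kind has weak bias at least $e^{-1/2}-1/2\approx0.1065$, whatever the alphabets, output function, states, and number of rounds. The bound is stable under a small honest error. For the XOR of two uniform bits and any fixed number of rounds, we prove that the strong bias exceeds the Kitaev bound by a positive amount independent of the states and their dimension.

The situation changes if Bob obtains his value by measuring a message from Alice. Allowing an arbitrarily small honest error, we approach the optimal strong and weak biases with one quantum message, measured on arrival, followed by classical announcements fixed in advance. No qubit is stored between rounds.
\end{abstract}

\section{Introduction}

A search for cryptographic protocols has to be confined to some family, and it can succeed only if the family contains good protocols. This paper concerns the family of coin-flipping protocols built from two independent commitments. We first recall the task and the earlier work, and then state our results.

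\subsection{Quantum coin-flipping}

In coin-flipping~\cite{Blu81}, two mistrustful players communicate to produce a common random bit. Let $P^*_{\rA,c}$ be the largest probability with which a dishonest Alice can make an honest Bob output $c$, and define $P^*_{\rB,c}$ likewise. The \emph{strong bias} is the largest of these four numbers minus $1/2$. The \emph{weak bias}, relevant when Alice wants $0$ and Bob wants $1$, is $\max\{P^*_{\rA,0},P^*_{\rB,1}\}-1/2$. We say a protocol has \emph{error} at most $\eta$ if, for each $c\in\{0,1\}$, two honest players both output $c$ with probability at least $1/2-\eta$. It is \emph{perfectly correct} if $\eta=0$.

Ambainis~\cite{Amb01} gave a three-round protocol with strong bias $1/4$. Kitaev~\cite{Kit03} proved that perfectly correct protocols satisfy $P^*_{\rA,c}P^*_{\rB,c}\ge1/2$, so that their strong bias is at least $(\sqrt2-1)/2$. Mochon~\cite{Moc07} showed that the weak bias can be arbitrarily small, and Chailloux and Kerenidis~\cite{CK09} used his result to approach the Kitaev bound. Small weak bias requires many rounds~\cite{Amb01,Mil20}. Constant lower bounds on it are known for particular families, such as a three-round family~\cite{Amb02} and a family derived from classical public-coin games~\cite{Moc05}.

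\subsection{Protocols based on commitment}

In the protocols of Nayak and Shor~\cite{NS03}, each player picks a uniform bit and gradually sends a quantum state that encodes it. The output is the XOR of the bits. Nayak and Shor showed that one player can force either outcome with probability at least $9/16$, so even the weak bias is at least $1/16$.

Nayak, Sikora, and Tun\c cel~\cite{NST14} asked for the least strong bias in this class. To make a search feasible, they restricted the commitment states to the form $\sum_x\sqrt{\alpha_x}\,e_x\otimes e_x$ and considered up to six rounds. They found nothing better than $1/4$, and proved a lower bound of $0.2487$ for four-round qubit protocols. They also proposed using finer meshes to prove, for a given dimension and number of rounds, that such protocols stay away from the Kitaev bound. Later they showed that no protocol with states of this form attains the bound exactly~\cite{NST15}. That result gives no gap uniform in the dimension, and it does not cover general states.

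There are several natural ways to enlarge the search. One may allow arbitrary states, commit to values from larger sets, or replace the XOR by another function. We call the resulting protocols \emph{commit-and-reveal} protocols (Definition~\ref{def-car}).

\subsection{The results}

Our first bound holds for the whole enlarged family. Logarithms are natural, and $h$ is the binary entropy function.

\begin{theorem}\label{thm-weak}
Every commit-and-reveal protocol with error at most $\eta<1/2$ satisfies
\[
P^*_{\rA,0}\,P^*_{\rB,1}\ \ge\ \exp\left(-\frac{1+2h(2\eta)}{1-2\eta}\right).
\]
In particular, a perfectly correct one has weak bias at least $e^{-1/2}-1/2>0.1065$.
\end{theorem}

Thus no number of rounds yields, within this family, the weak coin flip that the Chailloux--Kerenidis construction needs. For the XOR of two bits, the theorem improves the bound $1/16$. The attack in~\cite{NS03} acts at the one round where a fidelity crosses a threshold. For a general output function there need not be such a round, since the time at which the outcome is decided can depend on the committed values. We instead account for the information revealed by every message, using an integral formula of Frenkel~\cite{Fre23}.

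Our second bound concerns strong coin-flipping. It gives the separation sought in~\cite{NST14} for each number of rounds, for all dimensions and all states at once.

\begin{theorem}\label{thm-strong}
For every $N$ and every $\theta<1$ there is a $\gamma>0$ with the following property. If a protocol based on bit-commitment (Definition~\ref{def-car}) has at most $N$ messages and $P^*_{\rA,0},P^*_{\rB,0}\le\theta$, then $P^*_{\rA,0}P^*_{\rB,0}\ge1/2+\gamma$.
\end{theorem}

Taking $\theta=3/4$, we see that the infimum of the strong bias over these $N$-message protocols is strictly larger than $(\sqrt2-1)/2$. We do not estimate $\gamma$, and we do not prove that it stays bounded away from $0$ as $N$ grows.

Finally, we describe a change to the format that is enough to reach the optimal biases. In a \emph{measure-and-reveal} protocol (Definition~\ref{def-mar}), Alice picks a string and sends one quantum state that depends on it. Bob obtains his string by measuring this state at once. They then take turns reading out predetermined pieces of their strings.

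\begin{theorem}\label{thm-compile}
For every perfectly correct coin-flipping protocol $\calP$ and every $\eta>0$, there is a measure-and-reveal protocol with error at most $\eta$ in which each of the four cheating probabilities exceeds its value in $\calP$ by at most $\eta$.
\end{theorem}

By~\cite{Moc07,CK09}, for every $\eta>0$ there is therefore a measure-and-reveal protocol with weak bias at most $\eta$, and one with strong bias at most $(\sqrt2-1)/2+\eta$, each with error at most $\eta$. Since Theorem~\ref{thm-weak} tolerates small error, this separates the two formats. The quantum message in our construction is very large, and we make no claim of efficiency.

\paragraph{Organization of the paper.}
Section~\ref{sec-bg} collects the known results we use, and Section~\ref{sec-fam} defines the protocols. Sections~\ref{sec-weak}, \ref{sec-strong}, and~\ref{sec-compile} prove the three theorems. The proofs of three technical lemmas appear in the appendices.

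\section{Background and notation}\label{sec-bg}

The registers of honest players are finite dimensional. We identify an operator on some registers with its tensor product with the identity on the others. A trace is taken over the registers on which at least one of its factors acts. For positive semidefinite $C$ and $D$, we write
\[
\langle K,L\rangle_{C,D}:=\tr(K^*CLD),\qquad \|K\|^2_{C,D}:=\langle K,K\rangle_{C,D}.
\]
This form is positive semidefinite, so it obeys the Cauchy--Schwarz inequality. For a random variable $X$ and an event $\mathcal{E}$, we write $\E[X;\mathcal{E}]$ for $\E[X1_{\mathcal{E}}]$. The complement of a bit $a$ is $\bar a$.

\subsection{Quantum information}

Let $\rS(\omega)$ be the von Neumann entropy, and let $\rS(\omega\|\tau):=\tr\,\omega(\ln\omega-\ln\tau)$ for a state $\omega$ and $\tau\succeq0$. Let $H_+$ be the positive part of a Hermitian operator $H$. Neither $\rS(\omega\|\tau)$ nor $\tr H_+$ increases under a partial trace.

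\begin{proposition}[{\cite{Fre23}, in the form of \cite[Corollary 2.3]{HT24}}]\label{prop-frenkel}
For quantum states $\omega$ and $\tau$,
\[
\rS(\omega\|\tau)=\int_1^\infty\left(\frac{\tr(\omega-x\tau)_+}{x}+\frac{\tr(\tau-x\omega)_+}{x^2}\right)dx .
\]
\end{proposition}

We also use \emph{port-based teleportation}.

\begin{proposition}[{\cite{IH08}, \cite[Corollary II.2]{BK11}}]\label{prop-pbt}
For all $d$ and $k$ there are a state $\Theta$ on registers $\mathsf{S},\mathsf{T}_1,\dots,\mathsf{T}_k$, with each $\mathsf{T}_i$ of dimension $d$, and a $k$-outcome measurement on $\mathsf{S}$ together with a $d$-dimensional input, such that the following holds. The channel that prepares $\Theta$, performs the measurement, and outputs $\mathsf{T}_i$ on outcome $i$ is within $4d^2/\sqrt k$ of the identity in diamond norm.
\end{proposition}

\subsection{Cheating strategies and semidefinite programs}

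Consider a protocol with messages $M_1,\dots,M_N$, in which Alice sends the odd-numbered ones. We use the formalism of Gutoski and Watrous~\cite{GW07}. A \emph{strategy} $C$ for a player is a sequence of operators $C_t\succeq0$ on $M_1\cdots M_t$ with $C_0=1$ and
\[
\tr_{M_t}C_t=C_{t-1}\ \text{ if the player sends }M_t,\qquad C_t=C_{t-1}\otimes\id\ \text{ otherwise.}
\]
The operator $C_N$ is the Choi operator of the player's behaviour, which we transpose in the case of Bob. Tracing the player's own messages out of $C_t$ leaves the identity. If $C$ is a strategy for Alice, $D$ is one for Bob, and $K,L$ act on $M_1\cdots M_t$, then tracing out one message at a time gives
\begin{equation}\label{eq-inv}
\langle K,L\rangle_{C_N,D_N}=\langle K,L\rangle_{C_t,D_t},\qquad \tr(C_tD_t)=1 .
\end{equation}
Let $\Omega_{\rA,c}$ be the Choi operator of the branch of honest Alice's behaviour in which she outputs $c$. Let $\Omega_{\rB,c}$ be the corresponding transposed operator for Bob.

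\begin{proposition}[\cite{GW07}]\label{prop-gw}
$P^*_{\rB,c}$ is the least $\lambda$ such that $\Omega_{\rA,c}\preceq\lambda C_N$ for some strategy $C$ for Alice. Likewise, $P^*_{\rA,c}$ is the least $\mu$ such that $\Omega_{\rB,c}\preceq\mu D_N$ for some strategy $D$ for Bob.
\end{proposition}

For any $\lambda>P^*_{\rB,c}$ we may take every $C_t$ to be positive definite, by mixing in the strategy that sends maximally mixed states. The same applies to $D$.

\section{Two families of protocols}\label{sec-fam}

\begin{definition}[Commit-and-reveal protocol]\label{def-car}
The protocol is specified by positive probability vectors $p$ and $q$ on finite sets, orthonormal vectors $\psi_a$ on Alice's messages, orthonormal vectors $\phi_b$ on Bob's messages, and functions $f_\rA,f_\rB$ of $(a,b)$ with values in $\{0,1,\mathrm{abort}\}$.
\begin{itemize}
\item Alice draws $a$ from $p$ and prepares $\psi_a$. Bob independently draws $b$ from $q$ and prepares $\phi_b$.
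\item They send the registers $M_1,\dots,M_N$ in turn.
\item Alice measures what she received with the projections $\phi_b\phi_b^*$ and the complement of their sum. She outputs $f_\rA(a,b)$ on outcome $b$, and aborts on the remaining outcome. Bob acts symmetrically, using $f_\rB$.
\end{itemize}
The protocol is \emph{based on bit-commitment} if $a,b$ are uniform bits and $f_\rA=f_\rB=a\oplus b$.
\end{definition}

By~\cite[Lemma 2.1]{NS03}, every protocol in the Nayak--Shor class, including those with mixed states, can be put in the latter form with at most one more message and no larger bias. The family of~\cite{NST14} is the case $\psi_a=e_a\otimes\sum_x\sqrt{\alpha_{a,x}}\,e_x\otimes e_x$, where the bit and the second copy of $x$ are sent last, and similarly for $\phi_b$.

Put $\rho_a:=\psi_a\psi_a^*$ and $\sigma_b:=(\phi_b\phi_b^*)^{\mathrm{T}}$. Let $\rho:=\sum_ap_a\rho_a$, $\sigma:=\sum_bq_b\sigma_b$, and $\tau:=\rho\otimes\sigma$. Then
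\begin{equation}\label{eq-omega}
\Omega_{\rA,c}=\sum_{f_\rA(a,b)=c}p_a\,\rho_a\otimes\sigma_b,\qquad
\Omega_{\rB,c}=\sum_{f_\rB(a,b)=c}q_b\,\rho_a\otimes\sigma_b .
\end{equation}
A superscript $t$ on a state denotes its reduced state on those of its registers that are among $M_1,\dots,M_t$. In particular, $(\rho^t)$ and $(\rho_a^t)$ are strategies for Alice, and $(\sigma^t)$ and $(\sigma_b^t)$ are strategies for Bob.

\begin{definition}[Measure-and-reveal protocol]\label{def-mar}
Alice draws a classical string $a=(a_0,a_1,a_3,\dots)$ and sends a quantum state that depends on $a$. Bob immediately applies a fixed measurement and obtains a string $b=(b_0,b_2,b_4,\dots)$. They then announce the classical pieces $a_1,b_2,a_3,\dots$ in this order. Each player outputs a function of his or her own string and the announcements.
\end{definition}

\section{A lower bound on the weak bias}\label{sec-weak}

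Fix a commit-and-reveal protocol. For a state $\omega$ whose support lies in that of $\tau$, define
\[
J_\rA(\omega):=\sum_{t\text{ odd}}\Big(\rS(\omega^t\|\tau^t)-\rS(\omega^{t-1}\|\tau^{t-1})\Big),
\]
and define $J_\rB(\omega)$ by the same sum over even $t$. These quantities divide $\rS(\omega\|\tau)$ between the two players, in the manner of directed information. We first show that Bob can force any outcome about which Alice's messages reveal little.

\begin{lemma}\label{lem-ent}
Let $\omega=\sum_{a,b}\pi(a,b)\,\rho_a\otimes\sigma_b$, where $\pi$ is a probability distribution on pairs with $f_\rA=f_\rB=c$. Then $P^*_{\rB,c}\ge e^{-J_\rA(\omega)}$ and $P^*_{\rA,c}\ge e^{-J_\rB(\omega)}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first bound. Let $\lambda>P^*_{\rB,c}$, and take a positive definite strategy $C$ with $\Omega_{\rA,c}\preceq\lambda C_N$. By~\eqref{eq-omega}, each $\rho_a\otimes\sigma_b$ occurring in $\omega$ projects onto an eigenvector of $\Omega_{\rA,c}$ with eigenvalue $p_a$. Apply the operator monotonicity of the logarithm to $\Omega_{\rA,c}+\varepsilon\id\preceq\lambda C_N+\varepsilon\id$ and let $\varepsilon\to0$. This gives
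\[
\ln\lambda+\tr(\omega\ln C_N)\ \ge\ \sum_{a,b}\pi(a,b)\ln p_a\ =\ \tr(\omega\ln\rho).
\]
Let $H:=\sum_{t\text{ odd}}\big(\rS(\omega^t)-\rS(\omega^{t-1})\big)$. The quantity $\tr(\omega^t\ln C_t)$ starts at $0$ and does not change at even $t$. At odd $t$ we have $\rS(\omega^t\|C_t)\ge\rS(\omega^{t-1}\|C_{t-1})$, so its increment is at most $\rS(\omega^{t-1})-\rS(\omega^t)$. Hence $\tr(\omega\ln C_N)\le-H$, and
\[
\ln\lambda\ \ge\ H+\tr(\omega\ln\rho).
\]
The right side equals $-J_\rA(\omega)$. Indeed, $\tr(\omega^t\ln\tau^t)=\tr(\omega^t\ln\rho^t)+\tr(\omega^t\ln\sigma^t)$, where the first term changes only at odd $t$ and the second only at even $t$.
\end{proof}

For a perfectly correct protocol, let $\pi$ be the honest distribution conditioned on outcome $c$. Then $J_\rA(\omega)+J_\rB(\omega)=\ln2$, and we recover the Kitaev bound for this family. For the weak bias we must compare \emph{different} outcomes. The next lemma says that Alice's messages cannot account for all of one outcome while Bob's account for all of the other.

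\begin{lemma}\label{lem-split}
If $\tau=\half(\tau_0+\tau_1)$ for states $\tau_0,\tau_1$, then $J_\rA(\tau_1)+J_\rB(\tau_0)\le1$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$, define
\[
g_t(s):=\tr\big(\half\tau_1^t-s\tau^t\big)_+-\big(\half-s\big)_+
=\tr\big(s\tau^t-\half\tau_1^t\big)_+-\big(s-\half\big)_+ .
\]
The two expressions agree because $\tr H_+-\tr(-H)_+=\tr H$. We have $g_0=0$, and $g_t(s)$ is nondecreasing in $t$. Since $\half\tau_1-s\tau\preceq\half(1-s)\tau_1$, we also have $g_N(s)\le\half\min\{s,1-s\}$.

Apply Proposition~\ref{prop-frenkel} to $\tau_1^t$ and $\tau^t$. Its first term vanishes for $x\ge2$. Substituting $x=2s$ in the first term and $x=1/(2s)$ in the second gives the first of the identities
\[
\rS(\tau_1^t\|\tau^t)=\int_0^1\frac{2g_t(s)}{s}\,ds,\qquad
\rS(\tau_0^t\|\tau^t)=\int_0^1\frac{2g_t(s)}{1-s}\,ds .
\]
The second follows because $\half\tau_0-(1-s)\tau=s\tau-\half\tau_1$, so exchanging $\tau_0$ and $\tau_1$ replaces $g_t(s)$ by $g_t(1-s)$.

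Each increment $g_t-g_{t-1}$ is nonnegative. It enters $J_\rA(\tau_1)+J_\rB(\tau_0)$ exactly once, with weight $2/s$ or $2/(1-s)$. Therefore
\[
J_\rA(\tau_1)+J_\rB(\tau_0)\ \le\ \int_0^1\frac{2g_N(s)}{\min\{s,1-s\}}\,ds\ \le\ 1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-weak}]
Let $\omega_c$ be the state in Lemma~\ref{lem-ent} for the distribution $p\times q$ conditioned on $f_\rA=f_\rB=c$. These two events are disjoint, and each has probability at least $1/2-\eta$. Hence $\tau=(\half-\eta)(\omega_0+\omega_1)+2\eta\,\omega_\perp$ for some state $\omega_\perp$, which we take to be $\tau$ if $\eta=0$. Put $\tau_c:=(1-2\eta)\omega_c+2\eta\,\omega_\perp$. Then
\[
(1-2\eta)\,\rS(\omega_c^t\|\tau^t)+2\eta\,\rS(\omega_\perp^t\|\tau^t)=\rS(\tau_c^t\|\tau^t)+\chi_t ,
\]
where $\chi_t:=(1-2\eta)\rS(\omega_c^t\|\tau_c^t)+2\eta\,\rS(\omega_\perp^t\|\tau_c^t)$ is a Holevo quantity. It is nondecreasing in $t$ and lies in $[0,h(2\eta)]$. The term $\rS(\omega_\perp^t\|\tau^t)$ is nondecreasing as well. Summing increments, we get
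\[
(1-2\eta)J_\rA(\omega_1)\le J_\rA(\tau_1)+h(2\eta),\qquad
(1-2\eta)J_\rB(\omega_0)\le J_\rB(\tau_0)+h(2\eta).
\]
The theorem now follows from Lemmas~\ref{lem-ent} and~\ref{lem-split}.
\end{proof}

\section{A dimension-free gap above the Kitaev bound}\label{sec-strong}

Fix a protocol based on bit-commitment. By~\eqref{eq-omega}, both $\Omega_{\rA,0}$ and $\Omega_{\rB,0}$ equal the rank two state
\[
\omega:=\half(\rho_0\otimes\sigma_0+\rho_1\otimes\sigma_1).
\]
Suppose $\omega\preceq\lambda C_N$ and $\omega\preceq\mu D_N$, where $C,D$ are positive definite strategies for Alice and Bob, and $\lambda,\mu\le1$. Put $\delta:=2\lambda\mu-1$. These assumptions are symmetric, so every statement below also holds with the players exchanged.

\begin{lemma}\label{lem-two}
We have $\delta\ge0$. Moreover, for every $t$, every operator $K$ on $M_1\cdots M_t$, every $E\succeq0$ on Alice's messages among these, and each bit $a$,
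\begin{align}
\big|\tr(K\omega^t)-\tr(C_tKD_t)\big|&\le\sqrt\delta\,\|K\|_{C_t,D_t},\label{eq-loop}\\
\tr\big(C_t^{-1}(\rho_a^tE\rho_a^t\otimes\sigma_a^t)\big)&\le2\lambda\,\tr(E\rho_a^t).\label{eq-harm}
\end{align}
\end{lemma}

Inequality~\eqref{eq-loop} says that $D_tC_t$ is close to $\omega^t$ when the Kitaev bound is nearly tight. To use this with no control on the dimension, we encode the operators in two random variables, much as in Kitaev's point games~\cite{Moc07}. For a function $f$ on $[0,\infty)$, let
\[
C_t[f]:=C_t^{1/2}f\big(C_t^{-1/2}\rho^tC_t^{-1/2}\big)C_t^{1/2},
\]
and define $D_t[f]$ from $D_t$ and $\sigma^t$ in the same way. Note that $C_t[1]=C_t$ and $C_t[x]=\rho^t$, and that $C_t[f]\succeq0$ when $f\ge0$. Since $\tr(C_tD_t)=1$, there are nonnegative random variables $X_t,Y_t$, taking finitely many values, such that
\[
\E[f(X_t)g(Y_t)]=\tr\big(C_t[f]\,D_t[g]\big)\qquad\text{for all }f,g .
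\]
If Alice sends $M_t$, then $D_t[g]=D_{t-1}[g]\otimes\id$, and so
\begin{equation}\label{eq-cons}
\E[g(Y_t)]=\E[g(Y_{t-1})],\qquad \E[X_t\,g(Y_t)]=\E[X_{t-1}\,g(Y_{t-1})].
\end{equation}

\begin{lemma}\label{lem-three}
The following hold for every $t$ and all $L,R>0$.
\begin{enumerate}
\item[(a)] $\Pr[X_t\le L,\ Y_t\le1/R]\le\big(\sqrt{2L/R}+\sqrt\delta\big)^2$.
\item[(b)] For each bit $a$ and every $0\preceq E\preceq\id$ on Alice's messages up to round $t$,
\[
(1-\lambda)\sqrt{\tr(E\rho_a^t)}\ \le\ \sqrt{2\,\E[X_t;X_t>L]}+\sqrt{L\,\tr(E\rho_{\bar a}^t)}+\sqrt{2\delta L}.
\]
\item[(c)] There are operators $0\preceq F_0,F_1\preceq\id$ on Bob's messages up to round $t$ such that $\tr(F_a\sigma_a^t)\le1/L$ and $\E[X_tY_t;X_t>L]\le\sum_a\tr(F_a\sigma^t)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app-strong}. Part (b) says that while $X_t$ has a light tail, no measurement can identify Alice's bit almost unambiguously. We show that light tails persist from one round to the next, although the bit is fully revealed at the end.

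\begin{proof}[Proof of Theorem~\ref{thm-strong}]
Suppose the theorem fails for some $N$ and $\theta$, and put $\theta':=(1+\theta)/2$. By Proposition~\ref{prop-gw}, there is a sequence of protocols, with strategies as above, such that $\lambda,\mu\le\theta'$ and $\delta\to0$. By adding empty messages, we may assume that each has exactly $N$ messages. Taking limits along this sequence, define
\[
u_t(L):=\limsup\E[X_t;X_t>L],\qquad v_t(L):=\limsup\E[Y_t;Y_t>L].
\]
We claim that $u_t(L)$ and $v_t(L)$ tend to $0$ as $L\to\infty$, for every $t\le N$. This holds for $t=0$, where $X_0=Y_0=1$. Assume it for $t-1$. By symmetry we may suppose that Alice sends $M_t$. Then $v_t=v_{t-1}$ by~\eqref{eq-cons}, and it remains to bound $u_t$.

Let $F_a$ be given by part (c). Apply part (b), with the players exchanged, to the operator $F_a$, the bit $\bar a$, and the threshold $\sqrt L$. This gives
\[
(1-\theta')\limsup\sqrt{\tr(F_a\sigma_{\bar a}^t)}\ \le\ \sqrt{2v_t(\sqrt L)}+L^{-1/4}.
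\]
Since $\sigma^t=\half(\sigma_0^t+\sigma_1^t)$, part (c) shows that $w(L):=\limsup\E[X_tY_t;X_t>L]$ tends to $0$ as $L\to\infty$.

Now split according to whether $Y_t>1/R$, and use~\eqref{eq-cons}:
\[
\E[X_t;X_t>L]\ \le\ R\,\E[X_tY_t;X_t>L]+\E[X_{t-1};Y_{t-1}\le1/R].
\]
Split the last term according to whether $X_{t-1}>L'$, and apply part (a). We obtain
\[
u_t(L)\ \le\ R\,w(L)+u_{t-1}(L')+2(L')^2/R .
\]
Letting $L\to\infty$, then $R\to\infty$, and then $L'\to\infty$ proves the claim.

Finally, apply part (b) with $t=N$, $a=0$, and $E=\rho_0$. As $\psi_0$ and $\psi_1$ are orthonormal, it yields $1-\theta'\le\sqrt{2u_N(L)}$ for all $L$. This contradicts the claim.
\end{proof}

\section{Protocols with a single quantum message}\label{sec-compile}

We prove Theorem~\ref{thm-compile} in two stages. The second uses a tree of port-based teleportations, an idea of Buhrman \emph{et al.}~\cite{BCG16} from communication complexity, where the players cooperate. Here a dishonest player also hears the announcements from all unused branches of the tree. The first stage is designed so that these are of no help.

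View $\calP$ as a sequence of steps $1,\dots,N+1$, with Alice performing the odd ones. In step $t$, the player applies a channel to his or her memory and $M_{t-1}$, producing new memory and $M_t$. Steps $1$ and $2$ start with no memory, and $M_0$ and $M_{N+1}$ are empty. Steps $N$ and $N+1$ produce the players' outputs in place of new memory.

\subsection{Removing private quantum memory}

We have each player hold the other's memory in authenticated form. This device is familiar from secure computation~\cite{DNS12,KKR26}, and we use the Clifford code of~\cite{ABE10}. Define a protocol $\calP'$ by making the following changes for each $t\le N-1$.
\begin{itemize}
\item At the end of step $t$, the player appends $r$ qubits in state $e_0$ to the memory, applies a fresh uniformly random Clifford unitary $U_t$ (the \emph{key}), and sends the result along with $M_t$.
\item The other player returns this register along with $M_{t+1}$.
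\item At the start of step $t+2$, its owner applies $U_t^*$ and tests that the $r$ qubits are all $0$. A player whose test fails continues, but aborts at the end.
\end{itemize}
Honest outputs are unchanged, and between steps the players keep only classical data. We need security even if old keys are disclosed. That the Clifford code tolerates this is known~\cite{GYZ17,AM17}. We give a direct proof of the form we use in Appendix~\ref{app-auth}.

\begin{lemma}\label{lem-auth}
Suppose the honest player in $\calP'$ discloses each key $U_t$ immediately after the test in step $t+2$. Then each cheating probability exceeds its value in $\calP$ by at most $2N2^{-r/2}$.
\end{lemma}

\subsection{Performing every step in advance}

Consider the tree whose nodes at level $t$ are the strings $v\in\{1,\dots,k\}^{t-1}$, for $t=1,\dots,N+1$. The nodes at level $t$ belong to the player who performs step $t$. For each node $v$ at a level $t\le N$, take a copy of the state $\Theta$ of Proposition~\ref{prop-pbt} for the dimension of the $t$th message of $\calP'$. Call its registers $\mathsf{S}_v$ and $\mathsf{T}_{v1},\dots,\mathsf{T}_{vk}$. The registers $\mathsf{S}_v$ and $\mathsf{T}_v$ go to the owner of $v$.

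To \emph{process} a node $v$ at level $t$, its owner performs step $t$ of $\calP'$ with $\mathsf{T}_v$ as the incoming message (there is none at the root). Where the step calls for them, decoding uses the key of the grandparent of $v$, and encoding uses a fresh key $U_v$. If $t\le N$, the owner then applies the teleportation measurement to the outgoing message and $\mathsf{S}_v$, obtaining an index $i_v$. The owner records $i_v$, the result of any test, and any output of the step.

The final protocol is as follows.
\begin{itemize}
\item Alice prepares all copies of $\Theta$, processes all her nodes, and sends Bob his registers. Her records form the string $a$.
\item Bob processes all his nodes. His records form the string $b$.
\item For $t=1,\dots,N$, the owner of level $t$ announces the indices $i_v$ of all nodes at that level.
\item The announcements determine a \emph{path}: $v_1$ is the root, and $v_{t+1}=v_ti_{v_t}$. A player aborts if a test failed at one of his or her nodes on the path, and otherwise gives the output recorded at the last of these nodes.
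\end{itemize}
Alice may equally well draw $a$ first and send the conditional state of Bob's registers. This is therefore a measure-and-reveal protocol.

\begin{proof}[Proof of Theorem~\ref{thm-compile}]
Different nodes act on disjoint quantum registers and share only classical keys, which they do not alter. So no probability changes if an honest player postpones the processing of level $t$, and the choice of its keys, until announcement $t-1$ has been made. We analyze this version.

\emph{Correctness.} The outputs depend only on the nodes of the path. Whichever index is obtained at $v_t$, the next node has a fresh key and a fresh copy of $\Theta$ of the same form. The outputs are therefore those of $\calP'$ with each message passed through the channel of Proposition~\ref{prop-pbt}. The error is at most $4Nd^2/\sqrt k$, where $d$ is the largest message dimension in $\calP'$.

\emph{Security.} Fix a dishonest player. We construct a simulator who attacks $\calP'$, with keys disclosed as in Lemma~\ref{lem-auth}, and induces the same distribution of the honest output. The simulator runs the dishonest player and holds all the tree registers of the honest one. If Alice is honest, the simulator prepares the copies of $\Theta$. If Bob is honest, his registers are in whatever state Alice supplies.

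Suppose level $t$ belongs to the honest player and is due to be processed. The earlier announcements determine $v_t$. The simulator submits $\mathsf{T}_{v_t}$ to the honest player of $\calP'$, who performs step $t$. If $t=N+1$, nothing more is needed. Otherwise, the simulator receives the outgoing message and measures it together with $\mathsf{S}_{v_t}$ to obtain $i_{v_t}$.

The simulator then processes all other nodes at level $t$ itself, choosing their fresh keys. For $t\ge3$ this requires the keys of their grandparents. If a grandparent is off the path, the simulator chose its key. If it is $v_{t-2}$, its key has just been disclosed. The simulator can thus produce the whole of announcement $t$.

The operations performed are exactly those of the postponed protocol, and the honest player of $\calP'$ performs precisely the tests and the output step on the path. Hence the output distributions agree. By Lemma~\ref{lem-auth}, each cheating probability has increased by at most $2N2^{-r/2}$. It remains to choose $r$, and then $k$, sufficiently large.
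\end{proof}

\section{Conclusions}

Independent commitments cannot give small weak bias, however the states, alphabets, and output function are chosen. For the XOR of two bits, no choice of states brings a bounded number of rounds arbitrarily close to the Kitaev bound. Correlating the two values through one measurement is enough to approach both optimal biases, at the price of an arbitrarily small error.

The main question we leave open is whether the gap in Theorem~\ref{thm-strong} can be made independent of $N$ for arbitrary states. Our bounds do not decide the conjecture of~\cite{NST14} that the least strong bias in their family is $1/4$. We also do not know whether the constant $1/e$ in Theorem~\ref{thm-weak} is best possible, or whether the error in Theorem~\ref{thm-compile} can be removed.

\appendix

\section{Estimates for nearly optimal protocols}\label{app-strong}

\begin{proof}[Proof of Lemma~\ref{lem-two}]
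Work with the inner product $\langle\cdot,\cdot\rangle_{C_N,D_N}$, and let $V:=C_N^{-1}\omega D_N^{-1}$. Then $\langle V,K\rangle=\tr(K\omega)$ for all $K$, and $\langle V,\id\rangle=\langle\id,\id\rangle=1$. From $\omega\preceq\lambda C_N$ we get $\omega C_N^{-1}\omega\preceq\lambda\omega$. Since $\omega\preceq\mu D_N$ and $\omega$ has rank two, $\tr(\omega D_N^{-1})\le2\mu$. Hence
\[
\|V-\id\|^2=\tr(\omega C_N^{-1}\omega D_N^{-1})-1\le2\lambda\mu-1=\delta .
\]
So $\delta\ge0$, and~\eqref{eq-loop} follows from the Cauchy--Schwarz inequality and~\eqref{eq-inv}.

For~\eqref{eq-harm}, write $\rho_a\otimes\sigma_a=\xi\xi^*$, so that $\xi\xi^*\preceq2\lambda C_N$. By~\eqref{eq-inv}, every $K$ on $M_1\cdots M_t$ satisfies
\[
2\lambda\|K\|^2_{C_t,\sigma_a^t}\ \ge\ \tr(K^*\xi\xi^*K\sigma_a)=\|\sigma_aK^*\xi\|^2 .
\]
The vector $E^{1/2}\xi$ is fixed by the projection $\sigma_a$ and has squared norm $\tr(E\rho_a^t)$. Therefore
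\[
|\xi^*KE^{1/2}\xi|^2\le2\lambda\,\tr(E\rho_a^t)\,\|K\|^2_{C_t,\sigma_a^t}.
\]
For $K=C_t^{-1}\rho_a^tE^{1/2}$, both $\xi^*KE^{1/2}\xi$ and $\|K\|^2_{C_t,\sigma_a^t}$ equal the left side of~\eqref{eq-harm}. The inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-three}]
We drop the index $t$ and put $Z:=C^{-1/2}\rho\,C^{-1/2}$. We use the facts $\rho_a\preceq2\rho$ and $C[f]C^{-1}C[f']=C[ff']$, and their analogues for Bob.

(a) Let $f$ and $g$ be the indicator functions of $[0,L]$ and $[0,1/R]$, and let $m:=\E[f(X)g(Y)]$. For $K:=C^{-1}C[f]\,D[g]D^{-1}$ we have
\[
\tr(CKD)=\|K\|^2_{C,D}=m,\qquad \|K\|^2_{\rho,\sigma}=\E[XYf(X)g(Y)]\le mL/R .
\]
Also $\tr(K\omega)=\half\sum_a\langle\id,K\rangle_{\rho_a,\sigma_a}$, so
\[
|\tr(K\omega)|^2\le\half\sum_a\|K\|^2_{\rho_a,\sigma_a}\le2\|K\|^2_{\rho,\sigma}.
\]
Now~\eqref{eq-loop} gives $m\le\sqrt{2mL/R}+\sqrt{\delta m}$, as required.

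(b) Let $m:=\tr(E\rho_a)$ and $m':=\tr(E\rho_{\bar a})$. Let $Q$ be the spectral projection of $Z$ for $[0,L]$, and put
\[
G:=C^{-1/2}QC^{-1/2},\qquad W:=C^{-1/2}(\id-Q)C^{1/2},\qquad K:=G\rho_aE .
\]
Then $0\preceq G\preceq C^{-1}$, $GCG=G$, and $CG=\id-W^*$. The operator $\rho_a^{1/2}G\rho_a^{1/2}$ has the same norm as $QC^{-1/2}\rho_aC^{-1/2}Q\preceq2QZQ$. Hence $\rho_aG\rho_a\preceq2L\rho_a$.

We estimate the three terms in~\eqref{eq-loop}. Tracing Bob's messages out of $D$ leaves the identity, so $\tr(\rho_aED)=m$ and $\|E\|^2_{\rho_a,D}\le m$. It follows that
\[
\|K\|^2_{C,D}=\tr(E\rho_aG\rho_aED)\le2Lm .
\]
Next, $\|W\|^2_{\rho_a,D}\le2\|W\|^2_{\rho,D}=2\,\E[X;X>L]$, so
\[
|\tr(CKD)|=\big|m-\langle W,E\rangle_{\rho_a,D}\big|\ \ge\ m-\sqrt{2m\,\E[X;X>L]}.
\]
Finally,
\[
2\,\tr(K\omega)=\|\rho_aE^{1/2}\|^2_{G,\sigma_a}+\big\langle\rho_{\bar a}E^{1/2},\,\rho_aE^{1/2}\big\rangle_{G,\sigma_{\bar a}} .
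\]
By~\eqref{eq-harm}, the first term is at most $2\lambda m$, and $\|\rho_{\bar a}E^{1/2}\|^2_{G,\sigma_{\bar a}}\le2\lambda m'\le2m'$. Moreover, $\|\rho_aE^{1/2}\|^2_{G,\sigma_{\bar a}}\le2Lm$. Thus $|\tr(K\omega)|\le\lambda m+\sqrt{Lmm'}$. Substitute these estimates into~\eqref{eq-loop} and divide by $\sqrt m$. (The case $m=0$ is trivial.)

(c) Let $f(x):=1/x$ for $x>L$ and $f(x):=0$ otherwise, and put $H:=C^{-1/2}f(Z)C^{-1/2}$. Then $0\preceq H\preceq C^{-1}/L$ and $\rho H\rho=C[x1_{x>L}]$. The operator $H\rho$ is similar to the projection $f(Z)Z$. So $H^{1/2}\rho_aH^{1/2}$ has norm at most $2$, and $\rho_aH\rho_a\preceq2\rho_a$.

Let $F_a$ be the partial trace of $\half\rho_aH\rho_a$ over Alice's messages. Then $0\preceq F_a\preceq\id$, and~\eqref{eq-harm} with $E=\id$ gives $\tr(F_a\sigma_a)\le\lambda/L\le1/L$. Since $(\rho_0-\rho_1)H(\rho_0-\rho_1)\succeq0$, we have $\rho H\rho\preceq\half\sum_a\rho_aH\rho_a$. Therefore
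\[
\E[XY;X>L]=\tr(\rho H\rho\,\sigma)\le\sum_a\tr(F_a\sigma).\qedhere
\]
\end{proof}

\section{Security of the authenticated memory}\label{app-auth}

\begin{proof}[Proof of Lemma~\ref{lem-auth}]
We remove the honest player's encodings one at a time, letting that player keep the memory instead. It suffices to show that each removal lowers the optimal cheating probability by at most $2\cdot2^{-r/2}$. Once all are removed, the honest player follows $\calP$ and merely hands back some of the cheater's own registers, which gives the cheater nothing.

Consider the encoding in step $t$, with key $U$. Fix the other keys and purify all operations. Just before $U$ is applied, the joint state is a unit vector $\xi$ independent of $U$. It satisfies $\Pi\xi=\xi$, where $\Pi$ projects the $r$ test qubits onto $e_0^{\otimes r}$. The honest player is idle until step $t+2$. Meanwhile the cheater applies an isometry $V$, also independent of $U$. Expand it as $V=\sum_PP\otimes V_P$, where $P$ ranges over the Pauli operators on the encoded register. Then $\sum_PV_P^*V_P=\id$. The branch in which the test passes is
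\[
\Pi\,U^*VU\xi=V_\id\,\xi+\zeta_U,\qquad \zeta_U:=\sum_{P\ne\id}\Pi\,(U^*PU\otimes V_P)\,\xi .
\]

In $\E\|\zeta_U\|^2$ the cross terms vanish. To see this, replace $U$ by $QU$ for a uniformly random Pauli operator $Q$. The distribution of $U$ is unchanged, and the term indexed by $P\ne P'$ is multiplied by a uniformly random sign.

For $P\ne\id$, the operator $U^*PU$ is, up to sign, a uniformly random non-identity Pauli operator. Its term is zero unless it flips none of the test qubits. If the memory has $\ell$ qubits, this event has probability $(4^\ell2^r-1)/(4^{\ell+r}-1)\le2^{-r}$. Hence
\[
\E\|\zeta_U\|^2\le2^{-r}\sum_P\|V_P\xi\|^2=2^{-r}.
\]

The honest player outputs a given bit $c$ with probability $\E\|\Lambda_U(V_\id\xi+\zeta_U)\|^2$. Here the contraction $\Lambda_U$ describes the rest of the run, including the disclosure of $U$. Both $V_\id\xi+\zeta_U$ and $V_\id\xi$ have norm at most $1$, so this probability is at most
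\[
\E\|\Lambda_UV_\id\,\xi\|^2+2\,\E\|\zeta_U\|\ \le\ \E\|\Lambda_UV_\id\,\xi\|^2+2\cdot2^{-r/2}.
\]
A cheater can achieve the first term when the honest player keeps the memory. He performs a measurement on his own registers with $V_\id$ as one Kraus operator. On that outcome he draws $U$ himself and continues as before, which is possible because the honest player makes no further use of $U$.
\end{proof}

\end{document}
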